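# Minimax Rates of Supervised and Semi-Supervised Ordinal Regression for Arbitrary Task Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

An ordinal regressor can be scored by many task losses, among them the absolute, zero-one, and squared losses. Empirical risk minimization gives an error of order $n^{-1/2}$ for each of them, with or without unlabeled data. This leaves open what the best possible learner achieves. We answer that question for every task loss and every model, with no assumption on the distribution. The minimax excess risk is of order $\sqrt{d/n}+D/n$, up to one logarithm in the second term. Here $D$ is the Natarajan dimension, and $d\le D$ is a new, loss-dependent quantity that we call the tie dimension. For the absolute and zero-one losses, $d=D$. For the squared loss, only adjacent grades contribute to $d$, and empirical risk minimization can be polynomially suboptimal. The upper bound is attained through a convex regularizer that, for these three losses, needs only unlabeled data. The lower bound holds when the input distribution is known, and knowing the class priors as well lowers the dimensions in it by at most an additive constant. The results also cover general cost-sensitive classification.

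## 1 Introduction

An ordinal regressor assigns one of $K$ ordered grades to each input, such as the condition rating of a bridge. A task loss specifies the cost of a wrong grade, and the absolute, zero-one, and squared losses are all in common use (Pedregosa et al., 2017). Grading often requires an expert, whereas inputs are cheap. It is therefore important to know how many labels are needed and whether unlabeled data reduce that number.

Extending Sakai et al. (2017), Tsuchiya et al. (2019) built an unbiased risk estimator from labeled data, unlabeled data, and the class priors. It accommodates all three losses and needs no cluster or manifold assumption. They proved an $n^{-1/2}$ bound for the surrogate risk, an order that empirical risk minimization (ERM) cannot improve in general (Mendelson, 2008). They also found that the benefit of unlabeled data saturates, and suggested looking for a better regularizer. Behind this suggestion lies a basic question: *what is the best task risk that any method can guarantee, and how does it depend on the loss, the model, and the unlabeled data?*

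The answer is known for particular losses. For the zero-one loss with $K$ fixed, it is $\sqrt{D/n}$, where $D$ is the Natarajan dimension (Natarajan, 1989; Daniely et al., 2015). For unbounded $K$, a second dimension governs a term of order $1/n$ (Cohen et al., 2025), although the two dimensions are comparable for fixed $K$. The faster rate $D\log(en/D)/n$ is available when a learner may abstain while competing with binary classifiers that may not (Bousquet and Zhivotovskiy, 2021). It is also available for the squared loss with real-valued predictions (Rakhlin et al., 2017). The latter result does not cover ordinal regression, since rounding a prediction to a grade can cost a constant.

Knowledge of the input distribution does not improve worst-case rates in binary classification (Göpfert et al., 2019) or in realizable problems (Asilis et al., 2025), although it can help on individual distributions (Dughmi and Pour, 2026). We are not aware of an earlier characterization of the agnostic rate for a general loss matrix, with or without this knowledge.

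We give such a characterization. Call two predictions a *tie* if some label distribution makes both Bayes optimal while their realized losses differ with positive probability. Let $d$ be the version of the Natarajan dimension in which only ties may be used for shattering. For every loss that vanishes exactly on correct predictions, and for every model, we prove

$$
c\left(\sqrt{\frac dn}+\frac{D-1}{n}\right)\;\le\;\text{minimax excess risk}\;\le\;C\left(\sqrt{\frac dn}+\frac{D\log(en/D)}{n}\right),\qquad n\ge D\ge1.
$$

The constants depend only on the loss. The bounds hold both with and without knowledge of the input distribution, and the logarithm cannot be removed in general. The classical rate is the case $d=D$. The abstention rate, for a fixed abstention cost and in expectation, is an instance of $d=0$.

The main difficulty lies between these extremes. Ties are not transitive, so a model need not split into a part learned quickly and a part learned slowly. We instead use duality to attach a random list of predictions to each example, such that any predictor with small risk rarely leaves the lists. A combinatorial argument then shows that these predictors have entropy of order $d$, except at small scales.

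## 2 Preliminaries

We first define the minimax problems and then the two dimensions.

### 2.1 Supervised and Semi-Supervised Ordinal Regression

Let $\mathcal X$ be the input space, $\mathcal Y=\{1,\dots,K\}$ the label space, and $\mathcal A$ a finite set of $Q\ge2$ predictions. A *task loss* is any function $\mathcal L:\mathcal A\times\mathcal Y\to[0,1]$. We extend it bilinearly to distributions on $\mathcal A$ and $\mathcal Y$. In ordinal regression, $\mathcal A=\mathcal Y$, and the normalized absolute, zero-one, and squared losses are

$$
\frac{|a-y|}{K-1},\qquad \mathbb 1[a\ne y],\qquad \frac{(a-y)^2}{(K-1)^2}.
$$

A *model* $\mathcal G$ is a set of functions $g:\mathcal X\to\mathcal A$, for example the threshold predictors $1+\sum_j\mathbb 1[f(x)>\theta_j]$. We assume the usual measurability conditions, which hold if $\mathcal G$ is countable. Under a joint distribution $P$, the *task risk* is $\mathcal R(g)=\mathbb E\,\mathcal L(g(X),Y)$.

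A learner receives $n$ independent labeled examples. It may randomize, and its output $\hat g:\mathcal X\to\mathcal A$ need not belong to $\mathcal G$. The supervised minimax excess risk is

$$
\mathcal E_n^{\mathrm{SV}}=\inf_{\hat g}\sup_P\Big\{\mathbb E\,\mathcal R(\hat g)-\inf_{g\in\mathcal G}\mathcal R(g)\Big\},
$$

where $P$ ranges over all distributions. Define $\mathcal E_n^{\mathrm U}$ in the same way for learners that also know the distribution of $X$, which subsumes any amount of unlabeled data. Define $\mathcal E_n^{\mathrm{UP}}$ for learners that further know the class priors $\pi_y=P(Y=y)$. Then $\mathcal E_n^{\mathrm{UP}}\le\mathcal E_n^{\mathrm U}\le\mathcal E_n^{\mathrm{SV}}$.

The letters $C$ and $c$ denote positive constants that depend only on $\mathcal L$.

### 2.2 Ties of a Task Loss

For a label distribution $p$, let $\mathrm{Opt}(p)=\arg\min_a\mathcal L(a,p)$. We call $\mathcal L$ *non-redundant* if every $a\in\mathcal A$ satisfies $\mathrm{Opt}(p)=\{a\}$ for some $p$. This holds whenever $\mathcal A=\mathcal Y$ and $\mathcal L(a,y)=0$ exactly when $a=y$.

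**Definition 1 (Tie).** A pair $\{a,b\}$ is a *tie* if there are $p$ and $y$ with $a,b\in\mathrm{Opt}(p)$, $p_y>0$, and $\mathcal L(a,y)\ne\mathcal L(b,y)$.

**Definition 2 (Dimensions).** The model *shatters* $x_1,\dots,x_m$ with pairs $\{a_i,b_i\}$, $a_i\ne b_i$, if every element of $\prod_i\{a_i,b_i\}$ equals $(g(x_i))_i$ for some $g\in\mathcal G$. The *Natarajan dimension* $D$ is the largest such $m$. The *tie dimension* $d$ is the largest such $m$ for which all the pairs are ties.

We assume $1\le D<\infty$ and write

$$
\ell(n)=\log\big(e\max\{1,n/D\}\big),\qquad \varepsilon(n)=\sqrt{\frac dn}+\frac{D\,\ell(n)}{n}.
$$

**Proposition 3.** *If $\mathcal L$ is a metric on $\mathcal Y$, such as the absolute or zero-one loss, then every pair is a tie. For the squared loss, $\{a,b\}$ is a tie if and only if $|a-b|=1$.*

Appendix A contains the proof. Under the squared loss, a model that uses only odd grades has $d=0$, however large $D$ is. For an intermediate example, consider coarse-to-fine predictors $g=3h-2+h'$ with $K=3J-1$. Here $h$ ranges over a complex class with values in $\{1,\dots,J\}$, and $h'$ over a simple class with values in $\{0,1\}$. Then $D$ is at least the Natarajan dimension of the complex class, while $d$ is at most the VC dimension of the simple one.

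## 3 Proposed Framework

Our learner forms a mixture of predictors and then improves on it at each input.

**Hedging.** Under the squared loss, predicting grade 2 is strictly better than tossing a fair coin between grades 1 and 3, whatever the label is. No such improvement exists for a coin toss between grades 1 and 2. The next definition describes this effect for a general loss.

**Definition 4 (List system).** For each $y$, let $\mathcal B_y$ be a nonempty family of nonempty subsets of $\mathcal A$, called *lists*. For a distribution $q$ on $\mathcal A$, put

$$
u(q,y)=\min_{B\in\mathcal B_y}q(\mathcal A\setminus B).
$$

These families form a *list system* with gap $\gamma\in(0,1]$ if the following hold.

- **(L1)** For every $q$, there is a distribution $\kappa(q)$ on $\mathcal A$ such that $\mathcal L(\kappa(q),y)\le\mathcal L(q,y)-\gamma u(q,y)$ for all $y$.
- **(L2)** If $a,b\in B\in\mathcal B_y$ and $\mathcal L(a,y)\ne\mathcal L(b,y)$, then $\{a,b\}$ is a tie.

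The system is *label-free* if $\mathcal B_y$ does not depend on $y$ and any two distinct members of a list form a tie.

**Lemma 5.** *Every task loss has a list system.*

The proof, in Appendix A, uses the decomposition of the simplex into Bayes cells, familiar from partial monitoring (Bartók et al., 2014). We fix a list system from now on.

For a finitely supported distribution $\rho$ on $\mathcal G$, let $\rho_x$ be the law of $g(x)$ when $g\sim\rho$. Extend risks and their estimators linearly to $\rho$, and define

$$
U(\rho)=\mathbb E\,u(\rho_X,Y).
$$

The function $U$ is concave, so $-U$ is a convex regularizer. It rewards the disagreement that hedging can exploit. Related devices are the variance term of $Q$-aggregation (Lecué and Rigollet, 2014) and abstention under disagreement (Bousquet and Zhivotovskiy, 2021; Neu and Zhivotovskiy, 2020).

**Learning Procedure.** We use three independent data sets. The first contains $T$ inputs, the second defines an unbiased risk estimator $\hat{\mathcal R}$, and the third is $(x_t,y_t)_{t=1}^T$.

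1. Keep one $g\in\mathcal G$ for each prediction pattern on the first data set. Call the resulting finite model $\mathcal G'$.
2. For $t=1,\dots,T$, define a distribution on $\mathcal G'$ and a list by
$$
\rho_t(g)\propto\exp\Big(-t\hat{\mathcal R}(g)+\frac\gamma4\sum_{s<t}\mathbb 1[g(x_s)\notin B_s]\Big),\qquad
B_t\in\arg\min_{B\in\mathcal B_{y_t}}\rho_t\{g:g(x_t)\notin B\}.
$$
3. Put $\bar\rho=\frac1T\sum_t\rho_t$ and draw one uniform $\omega\in(0,1)$. Let $\hat g(x)$ be the $\omega$-quantile of $\kappa(\bar\rho_x)$ under a fixed ordering of $\mathcal A$.

By (L1),

$$
\mathbb E_\omega\mathcal R(\hat g)\le\mathcal R(\bar\rho)-\gamma U(\bar\rho).\tag{1}
$$

**Use of Unlabeled Data.** The first data set never needs labels. For a label-free system, the third does not need them either, and labels enter only through $\hat{\mathcal R}$.

## 4 Theoretical Analysis

We bound the excess risk of this procedure, prove matching lower bounds, and identify the losses for which ERM is optimal.

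### 4.1 Excess Risk Bound

The central tool is a uniform deviation inequality whose leading term involves $d$ rather than $D$. In exchange, each predictor pays for the probability that it leaves a list.

**Lemma 6 (Deviation relative to lists).** *Let $(X,B,\phi)$ be a random triple consisting of an input, a set $B\subset\mathcal A$, and a function $\phi:\mathcal A\to[-1,1]$. Suppose that $\{a,b\}$ is a tie whenever $a,b\in B$ and $\phi(a)\ne\phi(b)$. Take $n$ independent copies and $\lambda\in(0,1]$. There are random variables $W$ and $\xi\ge0$ such that, for all $g\in\mathcal G$ simultaneously,*

$$
\Big|\mathbb E\,\phi(g(X))-\frac1n\sum_{i=1}^n\phi_i(g(X_i))-W\Big|\le\lambda\,\mathbb P(g(X)\notin B)+\xi,
$$

*and $\mathbb E\xi\le C_\lambda\varepsilon(n)$, where $C_\lambda$ depends only on $\lambda$ and $Q$.*

Appendix C proves this lemma. It leads to the following bound, proved in Appendix D.

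**Theorem 7 (Upper bound).** *For every task loss and every model,*

$$
\mathcal E_n^{\mathrm{SV}}\le C\left(\sqrt{\frac dn}+\frac{D\,\ell(n)}n\right).
$$

*For $n\ge3$, the procedure of Section 3 attains this bound with three data sets of size $\lfloor n/3\rfloor$ and the ordinary empirical risk.*

### 4.2 Minimax Lower Bounds

Both terms are necessary even for semi-supervised learners. Put $Q_2=\binom Q2$.

**Theorem 8 (Lower bounds).** *Let $n\ge D$.*

*(a) If $d\ge1$, then $\mathcal E_n^{\mathrm U}\ge c\sqrt{d/n}$. If $d>Q_2$, then $\mathcal E_n^{\mathrm{UP}}\ge c\sqrt{(d-Q_2)/n}$.*

*(b) If $\mathcal L$ is non-redundant, then $\mathcal E_n^{\mathrm U}\ge c(D-1)/n$ and $\mathcal E_n^{\mathrm{UP}}\ge c(D-1-Q_2)/n$.*

Appendix E gives the proof. Some additive correction is needed for known priors: if $\mathcal X$ is a single point, they determine $P$. Theorems 7 and 8 together give our main result.

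**Corollary 9 (Minimax rate).** *For every non-redundant task loss, every model, and $n\ge D$,*

$$
c\left(\sqrt{\frac dn}+\frac{D-1}n\right)\le\mathcal E_n^{\mathrm U}\le\mathcal E_n^{\mathrm{SV}}\le C\left(\sqrt{\frac dn}+\frac{D\log(en/D)}n\right).
$$

For $D\ge2$, reaching a small excess risk $\epsilon$ thus takes on the order of $d/\epsilon^2+D/\epsilon$ labels, up to a factor $\log(1/\epsilon)$ in the second term. Unlimited unlabeled data improve the minimax risk by at most a logarithmic factor, and by at most a constant factor once $\sqrt{dn}\ge D\ell(n)$.

### 4.3 Optimality of Empirical Risk Minimization

If every pair is a tie, then $d=D$, and ERM attains the optimal order $\sqrt{D/n}$ by Lemma 6 with $B=\mathcal A$. Every other non-redundant loss behaves differently.

**Theorem 10.** *Let $\mathcal L$ be non-redundant, and suppose that some pair $\{a,b\}$ is not a tie. For every $D\ge2$, the following hold.*

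*(a) There is a model with Natarajan dimension $D$ and $\mathcal E_n^{\mathrm{SV}}\le CD\ell(n)/n$ on which every learner with outputs in $\mathcal G$ has worst-case excess risk at least $c\sqrt{D/n}$ for $n\ge D$. This remains true if the learner knows the input distribution and the class priors.*

*(b) There is a model with Natarajan dimension $D$ and $d=0$ such that $\mathcal E_n^{\mathrm{UP}}\ge cD\ell(n)/n$ for $n\ge D$.*

Appendix F gives the proof. Part (a) applies to the squared loss for every $K\ge3$. It covers minimization over $\mathcal G$ of any supervised or semi-supervised objective, with any surrogate loss. Part (b) shows that the logarithm in Theorem 7 is needed.

## 5 Implementation for Ordinal Task Losses

For the three standard losses, the hedging rule is explicit and the procedure is semi-supervised.

### 5.1 Label-Free Regularizers

**Proposition 11.** *For the absolute and zero-one losses, the single list $\mathcal A$ forms a label-free system with $\kappa(q)=q$. For the squared loss, the lists $\{j,j+1\}$ form a label-free system with $\gamma=(K-1)^{-2}$, where $\kappa(q)$ is the unbiased random rounding of the mean of $q$.*

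Appendix A contains the proof. The regularizer vanishes for the first two losses. For the squared loss it is the negative of

$$
U(\rho)=\mathbb E_X\Big[1-\max_j\rho_X(\{j,j+1\})\Big].
$$

### 5.2 Removing One Class

When the class priors are known, the estimator of Tsuchiya et al. (2019) needs no labeled data from one class $k$. Applied to the task loss, it is

$$
\hat{\mathcal R}(g)=\sum_{y\ne k}\pi_y\hat{\mathbb E}_y\big[\mathcal L(g(X),y)-\mathcal L(g(X),k)\big]+\hat{\mathbb E}_{\mathrm U}\big[\mathcal L(g(X),k)\big].\tag{2}
$$

Here $\hat{\mathbb E}_y$ averages over $n_y\ge1$ independent inputs from class $y$, and $\hat{\mathbb E}_{\mathrm U}$ averages over unlabeled inputs.

**Theorem 12.** *Suppose that the list system is label-free. Split $n_{\mathrm U}\ge3$ unlabeled inputs into three parts of size $\lfloor n_{\mathrm U}/3\rfloor$, and use them in Step 1, in (2), and in Step 2. Then, for every $P$ and $k$,*

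$$
\mathbb E\,\mathcal R(\hat g)-\inf_{g\in\mathcal G}\mathcal R(g)\le C\Big(\sum_{y\ne k}\pi_y\,\varepsilon(n_y)+\varepsilon(n_{\mathrm U})\Big).
$$

Appendix D proves this together with Theorem 7.

## 6 Conclusions

Two dimensions determine the distribution-free difficulty of ordinal regression and, more generally, of learning under any finite non-redundant loss. The tie dimension controls the $n^{-1/2}$ term, and the Natarajan dimension controls the $n^{-1}$ term. Unlabeled data change this worst-case rate by at most a logarithm, which is compatible with variance reduction on particular distributions. Leaving the model in order to hedge, by contrast, can give a polynomial improvement.

The results have three limitations. The constants depend on the loss, so we make no claim for $K$ growing with $n$. The bounds hold in expectation. Finally, the procedure enumerates a cover of the model and is not computationally efficient in general.

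## References

- Asilis, J., Devic, S., Dughmi, S., Sharan, V., and Teng, S.-H. (2025). Proper learnability and the role of unlabeled data. arXiv:2502.10359.
- Bartók, G., Foster, D., Pál, D., Rakhlin, A., and Szepesvári, C. (2014). Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Bousquet, O. and Zhivotovskiy, N. (2021). Fast classification rates without standard margin assumptions. *Information and Inference*.
- Cohen, A., Erez, L., Hanneke, S., Koren, T., Mansour, Y., Moran, S., and Zhang, Q. (2025). Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. Preprint.
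- Daniely, A., Sabato, S., Ben-David, S., and Shalev-Shwartz, S. (2015). Multiclass learnability and the ERM principle. *JMLR*.
- Dughmi, S. and Pour, A. F. (2026). Relatively smart: a new approach for instance-optimal learning. arXiv:2603.01346.
- Göpfert, C., Ben-David, S., Bousquet, O., Gelly, S., Tolstikhin, I., and Urner, R. (2019). When can unlabeled data improve the learning rate? *COLT*.
- Haussler, D. and Long, P. (1995). A generalization of Sauer's lemma. *Journal of Combinatorial Theory A*.
- Kerr, D. and Li, H. (2007). Independence in topological and C\*-dynamics. *Mathematische Annalen*.
- Lecué, G. and Rigollet, P. (2014). Optimal learning with Q-aggregation. *Annals of Statistics*.
- Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
- Mendelson, S. (2008). Lower bounds for the empirical minimization algorithm. *IEEE Transactions on Information Theory*.
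- Mendelson, S. and Vershynin, R. (2003). Entropy and the combinatorial dimension. *Inventiones Mathematicae*.
- Natarajan, B. K. (1989). On learning sets and functions. *Machine Learning*.
- Neu, G. and Zhivotovskiy, N. (2020). Fast rates for online prediction with abstention. *COLT*.
- Pajor, A. (1985). *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann.
- Pedregosa, F., Bach, F., and Gramfort, A. (2017). On the consistency of ordinal regression methods. *JMLR*.
- Rakhlin, A., Sridharan, K., and Tsybakov, A. (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli*.
- Sakai, T., du Plessis, M. C., Niu, G., and Sugiyama, M. (2017). Semi-supervised classification based on classification from positive and unlabeled data. *ICML*.
- Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*.
- Tsuchiya, T., Charoenphakdee, N., Sato, I., and Sugiyama, M. (2019). Semi-supervised ordinal regression based on empirical risk minimization. arXiv:1901.11351.

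## A Proofs of Proposition 3, Lemma 5, and Proposition 11

**Proof of Proposition 3.** For a metric, let $p$ be uniform on $\{a,b\}$. By the triangle inequality, every prediction has expected loss at least $\mathcal L(a,b)/2$. Both $a$ and $b$ attain this value, so they form a tie.

For the squared loss, $\mathrm{Opt}(p)$ consists of the grades nearest to the mean of $p$. Only adjacent grades can therefore tie, and the uniform distribution on two adjacent grades shows that they do. ∎

**Proof of Lemma 5.** The cells $\{p:a\in\mathrm{Opt}(p)\}$ are polytopes that cover the simplex. Let $\mathcal V$ be the finite set of their vertices, which contains every point mass. Put

$$
\mathcal B_y=\{\mathrm{Opt}(v):v\in\mathcal V,\ v_y>0\}.
$$

Then (L2) holds by Definition 1. Let $\gamma$ be the smallest positive value of $\mathcal L(a,v)-\min_b\mathcal L(b,v)$ over $a\in\mathcal A$ and $v\in\mathcal V$, or $1$ if there is none.

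Fix $q$ and $a$, and consider the linear function

$$
p\mapsto\mathcal L(q,p)-\mathcal L(a,p)-\gamma\sum_yp_y\,u(q,y).
$$

At a vertex $v$ of the cell of $a$, we have $\mathcal L(q,v)-\mathcal L(a,v)\ge\gamma\, q(\mathcal A\setminus\mathrm{Opt}(v))$. Also, $u(q,y)\le q(\mathcal A\setminus\mathrm{Opt}(v))$ whenever $v_y>0$. The function is thus nonnegative at these vertices, and hence on the whole cell. Since the cells cover the simplex,

$$
\max_p\min_a\sum_yp_y\big[\mathcal L(a,y)-\mathcal L(q,y)+\gamma u(q,y)\big]\le0.
$$

The minimax theorem for finite games now gives (L1). ∎

**Proof of Proposition 11.** By Proposition 3, any two members of a list form a tie. For the list $\mathcal A$, we have $u=0$, so (L1) is trivial.

For the squared loss, let the mean of $q$ lie in $[j,j+1]$, and let $\kappa(q)$ be the distribution on $\{j,j+1\}$ with the same mean. The function $(a-y)^2-(a-j)(a-j-1)$ is affine in $a$. Hence

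$$
(K-1)^2\big[\mathcal L(q,y)-\mathcal L(\kappa(q),y)\big]=\mathbb E_{a\sim q}(a-j)(a-j-1)\ge q(\mathcal A\setminus\{j,j+1\})\ge u(q,y).\qquad∎
$$

## B Technical Lemmas

Let $\Pi(n)$ be the largest number of prediction patterns of $\mathcal G$ on $n$ inputs. Besides the Chernoff, Pinsker, and Fano inequalities, we use the following known facts.

**(F1)** For integers $m\ge0$ and $k\ge1$,
$$
\sum_{j\le k}\binom mjQ^{2j}\le\big(eQ^2\max\{1,m/k\}\big)^k.
$$
With $k=D$, the left side bounds $\Pi(m)$ (Haussler and Long, 1995). In particular, $\log(2\Pi(2n))\le CD\ell(n)$.

**(F2)** Suppose that a family of sets has at most $N$ traces on any $2T$ points. The probability that a member of measure greater than $t$ avoids $T$ independent sample points is at most $2N2^{-tT/2}$ (Blumer et al., 1989).

**(F3)** Let $V\subset\mathbb R^n$ be finite, with Euclidean covering numbers $N(V,r)$, and let $\sigma_i$ be independent uniform signs. Put $M=\max_{v\in V}\sum_i\sigma_iv_i$. Dudley's inequality gives $\mathbb EM\le C\int_0^\infty\sqrt{\log N(V,r)}\,dr$. If $V\subset[-3,3]^n$, the Efron–Stein inequality gives $\operatorname{Var}M\le9n$ (Boucheron et al., 2013).

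**(F4)** Minimum and maximum may be interchanged for a function on a product of compact convex sets that is affine and continuous in each argument (Sion, 1958).

We also need the counting argument of Pajor (1985). Let $H$ be a nonempty family of words of equal length. Declare some pairs of distinct symbols *admissible* at each position. A *cube* of $H$ is a set of positions, with one admissible pair at each, such that every choice from these pairs occurs in some word of $H$. Let $\nu(H)$ be the number of cubes, including the empty one.

Suppose that $\{a,b\}$ is admissible at position $i$, and that the subfamilies $H_a$ and $H_b$ with these symbols at $i$ are nonempty. Then

$$
\nu(H)\ge\nu(H_a)+\nu(H_b).\tag{3}
$$

Indeed, every cube of either subfamily is a cube of $H$ that avoids $i$. Every cube common to both gives one more cube of $H$ by adjoining $i$.

## C Analysis of Uniform Deviations (Proof of Lemma 6)

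Fix inputs $x_i$, sets $B_i\subset\mathcal A$, and functions $\psi_i:\mathcal A\to[-3,3]$ for $i=1,\dots,n$. Assume that $\{a,b\}$ is a tie whenever $a,b\in B_i$ and $\psi_i(a)\ne\psi_i(b)$.

Put $v(g)=(\psi_i(g(x_i)))_i$. Position $i$ is *bad* for $g$ if $g(x_i)\notin B_i$, and $s(g)$ is the number of bad positions. The *masked word* of $g$ is $v(g)$ with the symbol $*$ at the bad positions. For masked words, the admissible pairs are the pairs of distinct real numbers. Set $\alpha=1/\log_2(4Q^2)\le1/2$.

Several predictions may share one value of $\psi_i$, so a cube of masked words need not be shattered in the sense of Definition 2. The first lemma deals with this. A statement of the same kind appears in Kerr and Li (2007).

**Lemma 13.** *If $d\ge1$, there is an integer $d'$ with $1\le d'\le Cd$ such that every cube of masked words has at most $d'$ positions.*

*Proof.* Take a cube with $k$ positions. At each position $i$, call a member of $B_i$ *left* if it has the first value of the cube's pair, and *right* if it has the second. Declare the left–right pairs admissible. Each of them is a tie.

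Let $H$ be any nonempty family of words of left or right predictions on $j$ of these positions, and let $N$ be its number of left/right patterns. We claim that

$$
\nu(H)\ge\big(N(3/4)^j\big)^\alpha.
$$

This is clear for $j=0$. For $j\ge1$, consider the first position. If at least $3N/4$ patterns have the same side there, delete that position and apply induction. Otherwise, both sides have at least $N/4$ patterns. There are then a left $a$ and a right $b$ such that $H_a$ and $H_b$ each have at least $N/(4Q)$ patterns on the remaining positions. By (3) and induction,

$$
\nu(H)\ge2(3Q)^{-\alpha}\big(N(3/4)^j\big)^\alpha.
$$

Since $(3Q)^\alpha\le2$, the claim follows.

Apply the claim to the predictors that realize the original cube, for which $N=2^k$. Every cube of their prediction words is shattered with ties, so it has at most $d$ positions. By (F1),

$$
(3/2)^{\alpha k}\le\big(eQ^2\max\{1,k/d\}\big)^d,
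$$

which forces $k\le Cd$. ∎

The second lemma adapts the separating-tree argument of Mendelson and Vershynin (2003) to words with masked entries.

**Lemma 14.** *Let $d\ge1$ and $0<\delta\le1$. Suppose that $v(g_1),\dots,v(g_N)$ pairwise differ in at least $\delta n$ positions, and that $s(g_j)\le\delta n/32$ for all $j$. Then $\log N\le Cd\log(2/\delta)$.*

*Proof.* Assume $N\ge2$. Draw $m=\lceil200\log N/\delta\rceil\le202\log N/\delta$ positions independently and uniformly. By the Chernoff bounds, a given pair differs at fewer than $\delta m/2$ of them with probability at most $e^{-\delta m/8}$. A given predictor has more than $\delta m/16$ bad ones with probability at most $e^{-\delta m/96}$. Since $N^2e^{-\delta m/8}+Ne^{-\delta m/96}<1$, we can fix a draw for which none of these events occurs.

We show by induction on $|H|$ that every nonempty subfamily $H$ has at least $|H|^\alpha$ cubes of masked words on these $m$ positions. The case $|H|=1$ is clear. For $|H|\ge2$, draw $g,g'$ independently and uniformly from $H$, and put

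$$
\tau_i=\mathbb P\big(v(g)_i\ne v(g')_i\big),\qquad b_i=\mathbb P(i\text{ is bad for }g).
$$

Since $\mathbb P(g\ne g')\ge1/2$, we have $\sum_i\tau_i\ge\delta m/4\ge4\sum_ib_i$. Some position $i$ therefore has $\tau_i>0$ and $\tau_i\ge4b_i$.

Let $p_1\ge p_2$ be the frequencies of the two most common unmasked values at $i$. Then $\tau_i\le2(1-p_1)$, so $b_i\le(1-p_1)/2$. It follows that

$$
p_2\ge\frac{1-p_1-b_i}{Q}\ge\frac{1-p_1}{2Q}>0.
$$

If $p_2\le1/(4Q^2)$, then $p_1^\alpha+p_2^\alpha\ge p_1+\sqrt{p_2}\ge p_1+2Qp_2\ge1$. Otherwise, $p_1^\alpha+p_2^\alpha\ge2(4Q^2)^{-\alpha}=1$. In both cases, (3) and induction give $\nu(H)\ge(p_1^\alpha+p_2^\alpha)|H|^\alpha\ge|H|^\alpha$.

Lemma 13 and (F1) now give $N^\alpha\le(eQ^2\max\{1,m/d'\})^{d'}$. For $z=(\log N)/d'$, this implies

$$
\alpha z\le\log\big(eQ^2\max\{1,202z/\delta\}\big),
$$

and hence $z\le C\log(2/\delta)$. ∎

**Lemma 15.** *For independent uniform signs $\sigma_i$ and $\lambda\in(0,1]$,*

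$$
\Xi:=\mathbb E_\sigma\Big[\sup_{g\in\mathcal G}\Big(\sum_i\sigma_iv(g)_i-\frac\lambda2s(g)\Big)\Big]_+\le C_\lambda\big(\sqrt{dn}+D\ell(n)\big),
$$

*provided that, when $d=0$, every $v(g)$ vanishes outside its bad positions.*

*Proof.* Let $d=0$. Then $\|v(g)\|_2^2\le9s(g)$, so for $t=\lambda/9$,

$$
\mathbb E_\sigma\exp\Big(t\sum_i\sigma_iv(g)_i-\frac{t\lambda}2s(g)\Big)\le1.
$$

Summing over prediction patterns and using Jensen's inequality gives $\Xi\le9\log(1+\Pi(n))/\lambda$, which suffices by (F1).

Let $d\ge1$. For $j\ge0$, put

$$
s_j=2^j\sqrt n,\qquad V_j=\{0\}\cup\{v(g):s(g)\le s_j\},\qquad M_j=\max_{v\in V_j}\sum_i\sigma_iv_i.
$$

Vectors that differ in fewer than $t^2n$ positions are within Euclidean distance $6t\sqrt n$. By (F1), $\log N(V_j,6t\sqrt n)\le CD\ell(n)$ for all $t>0$. By Lemma 14, it is also at most $Cd\log(2/t^2)$ when $32s_j/n\le t^2\le1$, and it is zero for $t\ge1$. Thus (F3) gives

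$$
\mathbb EM_j\le C\sqrt{dn}+C\sqrt{s_jD\ell(n)}\le A+\frac{\lambda s_j}8,\qquad A=C_\lambda\big(\sqrt{dn}+D\ell(n)\big).
$$

If $j$ is the least index with $s(g)\le s_j$, then $s(g)\ge(s_j-\sqrt n)/2$. Using $(z-r)_+\le z^2/(4r)$ for $r>0$ and $\operatorname{Var}M_j\le9n$, we obtain

$$
\Xi\le\frac{\lambda\sqrt n}4+A+\sum_{j\ge0}\mathbb E\Big(M_j-\mathbb EM_j-\frac{\lambda s_j}8\Big)_+
\le\frac{\lambda\sqrt n}4+A+\frac{36\sqrt n}\lambda.
$$

Since $d\ge1$, this proves the lemma. ∎

**Proof of Lemma 6.** Let $\phi^0$ be the value of $\phi$ at the first element of $B\cap\{g(X):g\in\mathcal G\}$, or zero if that set is empty. Put

$$
f_g=\phi(g(X))-\phi^0,\qquad b_g=\mathbb 1[g(X)\notin B].
$$

If $d=0$, then $f_g=0$ whenever $b_g=0$. Write $\mathbb P$ and $\mathbb P_n$ for population and sample means, and set

$$
W=(\mathbb P-\mathbb P_n)\phi^0,\qquad \xi=\Big[\sup_g\big(|(\mathbb P-\mathbb P_n)f_g|-\lambda\mathbb Pb_g\big)\Big]_+.
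$$

The claimed inequality holds by definition, so it remains to bound $\mathbb E\xi$. We use offset symmetrization, as in Liang et al. (2015). For either sign, let $\psi_g=\pm f_g-\lambda b_g/2$. Then

$$
\pm(\mathbb P-\mathbb P_n)f_g-\lambda\mathbb Pb_g=(\mathbb P-\mathbb P_n)\psi_g-\frac\lambda2(\mathbb P+\mathbb P_n)b_g.
$$

By Jensen's inequality, replacing $\mathbb P$ by the mean over an independent second sample can only increase the expected positive part of the supremum. The last term is then symmetric in the two samples, so we may insert random signs in the first. Separating the samples gives the bound $2\mathbb E\Xi/n$, where

$$
\psi_i(a)=\pm(\phi_i(a)-\phi_i^0)-\frac\lambda2\mathbb 1[a\notin B_i].
$$

These functions satisfy the assumptions of Lemma 15. Adding the bounds for the two signs gives $\mathbb E\xi\le C_\lambda\varepsilon(n)$. ∎

## D Proofs of Theorems 7 and 12

Theorem 7 is trivial for $n<3$, so assume $T\ge1$.

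**Step 1: the cover.** Fix $g^*\in\mathcal G$. Its representative $g'\in\mathcal G'$ agrees with it on the first data set. Applying (F2) to the sets $\{g\ne g^*\}$ and integrating gives $\mathbb E\,P(g'(X)\ne g^*(X))\le CD\ell(T)/T$. Hence

$$
\mathbb E\min_{g\in\mathcal G'}\mathcal R(g)\le\inf_{g\in\mathcal G}\mathcal R(g)+C\varepsilon(T),\qquad\log|\mathcal G'|\le CD\ell(T).\tag{4}
$$

We condition on $\mathcal G'$ from now on, and all mixtures are supported on it.

**Step 2: duality.** Put $\lambda=\gamma/6$. Let $\rho^*$ minimize $\mathcal R(\rho)-\lambda U(\rho)$, and call the minimum $F$. Since $U\ge0$, we have $F\le\min_{\mathcal G'}\mathcal R$.

Consider the randomized rules $\Lambda$ that draw a list $B\in\mathcal B_Y$ given $(X,Y)$. Viewed as vectors of conditional probabilities in $L^2(P)$, they form a convex and weakly compact set. For $g\sim\rho$ drawn independently, put $\beta_\Lambda(\rho)=\mathbb P(g(X)\notin B)$. This is affine and continuous in each argument, and $\min_\Lambda\beta_\Lambda(\rho)=U(\rho)$. By (F4),

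$$
F=\max_\Lambda\min_\rho\{\mathcal R(\rho)-\lambda\beta_\Lambda(\rho)\}.
$$

Fix a maximizing rule and write $\beta=\beta_\Lambda$ and $e(\rho)=\mathcal R(\rho)-F$. Then

$$
\lambda\beta(\rho)\le e(\rho)\quad\text{for all }\rho,\qquad e(\rho^*)=\lambda U(\rho^*).\tag{5}
$$

For a label-free system, we run the same argument with rules that depend only on $X$.

**Step 3: deviations.** For the analysis only, draw a list from $\Lambda$ independently for each example used in $\hat{\mathcal R}$.

For Theorem 7, apply Lemma 6 with $\phi=\mathcal L(\cdot,Y)$ and parameter $\lambda/2$. Its hypothesis is (L2). Averaging over $\rho$ and using (5) gives

$$
|\mathcal R(\rho)-\hat{\mathcal R}(\rho)-W|\le\frac{e(\rho)}2+\xi\quad\text{for all }\rho,\tag{6}
$$

with $\mathbb E\xi\le C\varepsilon(T)$.

For Theorem 12, any two members of a list form a tie, so Lemma 6 applies to every $\phi$. Apply it with parameter $\lambda/4$ to each average in (2), and add the results with their weights. The expectation of (2) is $\mathcal R(g)$, and

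$$
\sum_{y\ne k}\pi_y\mathbb P(g(X)\notin B\mid Y=y)+\mathbb P(g(X)\notin B)\le2\beta(g).
$$

Thus (6) holds with $\mathbb E\xi\le C\big(\sum_{y\ne k}\pi_y\varepsilon(n_y)+\varepsilon(T)\big)$.

**Step 4: exponential weights.** Put $\eta=\gamma/4$, $r_t(g)=\mathbb 1[g(x_t)\notin B_t]$, and $u_t=u((\rho_t)_{x_t},y_t)$. Let

$$
\Phi_t=\sum_{g\in\mathcal G'}\exp\Big(-t\hat{\mathcal R}(g)+\eta\sum_{s\le t}r_s(g)\Big),
$$

and let $\Psi_t$ be the normalizing constant of $\rho_t$. By Jensen's inequality and the choice of $B_t$,

$$
\frac{\Phi_{t-1}}{\Psi_t}=\mathbb E_{g\sim\rho_t}\exp\hat{\mathcal R}(g)\ge\exp\hat{\mathcal R}(\rho_t),\qquad
\frac{\Phi_t}{\Psi_t}=1+(\exp\eta-1)u_t\le\exp(2\eta u_t).
$$

Moreover, $\Phi_0=|\mathcal G'|$. A sum of exponentials is at least the exponential of any average of the exponents, so

$$
\log\Phi_T\ge-T\hat{\mathcal R}(\rho^*)+\eta\sum_tu(\rho^*_{x_t},y_t).
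$$

Telescope, and take the expectation $\mathbb E_3$ over the third data set. Since $\rho_t$ does not depend on $(x_t,y_t)$, we have $\mathbb E_3u_t=\mathbb E_3U(\rho_t)$. Concavity of $U$ then gives

$$
\mathbb E_3\big[\hat{\mathcal R}(\bar\rho)-2\eta U(\bar\rho)\big]\le\hat{\mathcal R}(\rho^*)-\eta U(\rho^*)+\frac{\log|\mathcal G'|}T.\tag{7}
$$

**Step 5: conclusion.** By (5), (6), and $3\lambda/2=\eta$,

$$
\frac{e(\bar\rho)}2\le\hat{\mathcal R}(\bar\rho)+W-F+\xi,\qquad
\hat{\mathcal R}(\rho^*)+W-F\le\eta U(\rho^*)+\xi.
$$

Combining these with (7) and $4\eta=\gamma$ yields

$$
\mathbb E\big[\mathcal R(\bar\rho)-\gamma U(\bar\rho)\big]\le F+4\,\mathbb E\xi+\frac{2\log|\mathcal G'|}T.
$$

Both theorems now follow from (1), (4), $F\le\min_{\mathcal G'}\mathcal R$, and $\varepsilon(\lfloor n/3\rfloor)\le C\varepsilon(n)$. ∎

## E Proof of Theorem 8

We use Assouad's method. Arrange the shattered points into $m$ *blocks*, and give each block an independent uniform sign.

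For $\mathcal E_n^{\mathrm U}$, a block is one point, which receives the block's sign. For $\mathcal E_n^{\mathrm{UP}}$, a block consists of two points shattered with the same pair. They receive equal masses and opposite signs. There are $Q_2$ possible pairs, so $k$ points give at least $(k-Q_2)/2$ such blocks.

In the constructions below, the input distribution does not depend on the signs. With two-point blocks, neither do the class priors. The learner's side information therefore reveals nothing about the signs.

**(a)** Use $d$ points shattered with ties, and give each block mass $1/m$. For each tie $\{a,b\}$, fix an order of its elements and a distribution $p$ as in Definition 1. Put $\Delta_y=\mathcal L(b,y)-\mathcal L(a,y)$. Then

$$
\sum_yp_y\Delta_y=0,\qquad v:=\sum_yp_y\Delta_y^2>0.
$$

Let $v_0\le1$ be the smallest $v$ over all ties, and set $t=(v_0/8)\sqrt{m/n}\le1/8$. A point with sign $\sigma$ has label distribution $p^\sigma_y=p_y(1+\sigma t\Delta_y)$.

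Write $L^*=\min_{a'}\mathcal L(a',p)$ for the Bayes loss under $p$. By shattering, some $g\in\mathcal G$ predicts $a$ at every point with positive sign and $b$ at every point with negative sign. Its loss at a point, averaged over the sign, is

$$
\tfrac12\big[\mathcal L(a,p^+)+\mathcal L(b,p^-)\big]=L^*-\frac{tv}2.
$$

Every prediction $a'$ satisfies $\mathcal L(a',p^\sigma)\ge L^*+\sigma t\,w(a')$, where $w(a')=\sum_yp_y\Delta_y\mathcal L(a',y)\in[-1,1]$. The learner's average loss at the point is therefore at least $L^*-t\,\mathrm{TV}$. Here $\mathrm{TV}$ is the total variation distance between the sample laws under the two signs of its block, with the other signs fixed.

The Kullback–Leibler divergence between $p^+$ and $p^-$, in either direction, is at most the corresponding $\chi^2$ divergence, which is at most $8t^2$. Pinsker's inequality gives $\mathrm{TV}\le2t\sqrt{n/m}=v_0/4$. The average excess risk is thus at least $tv_0/4=c\sqrt{m/n}$.

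**(b)** For each $a$, fix $p^a$ with $\mathrm{Opt}(p^a)=\{a\}$, and put

$$
\gamma_0=\min_{a'\ne a}\big[\mathcal L(a',p^a)-\mathcal L(a,p^a)\big]>0.
$$

Reserve one of $D$ shattered points, and form blocks of mass $1/(2n)$ from the others. A point with pair $\{a,b\}$ has label distribution $p^a$ or $p^b$ according to its sign. The reserved point receives the remaining mass and the distribution $p^a$ for a fixed member $a$ of its pair.

By shattering, $\mathcal G$ contains a Bayes predictor. Each block is absent from the sample with probability at least $1/2$. On that event, the learner misses the Bayes prediction at each point of the block with probability at least $1/2$. The average excess risk is therefore at least $\gamma_0m/(8n)$. ∎

## F Proof of Theorem 10

**(a)** Let $\mathcal G$ consist of all functions from $\{1,\dots,D\}$ to $\{a,b\}$. Then $d=0$, and Theorem 7 gives the upper bound.

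By non-redundancy, $a$ has smaller loss than $b$ at some label and larger loss at another. Some distribution on these two labels makes their expected losses equal. Hence $\{a,b\}$ is a tie for the loss restricted to the predictions $\{a,b\}$, and the restricted problem has tie dimension $D$. A learner with outputs in $\mathcal G$ is a learner for that problem. Theorem 8(a), with $Q_2=1$, gives the lower bound.

**(b)** The construction follows the sparse-class lower bound of Rakhlin et al. (2017, Theorem 6). Let $\mathcal X$ consist of a point $x_0$ and $D$ countably infinite rows. Let $\mathcal G$ contain the functions that equal $b$ at exactly one point of each row and equal $a$ elsewhere. Its Natarajan dimension is $D$, and $d=0$.

Being the unique Bayes prediction is an open condition, so we may choose $p^a$ and $p^b$ in Appendix E with full support. Let $\kappa_0$ be the larger of the two Kullback–Leibler divergences between them. Put

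$$
M=4\big\lceil\sqrt{n/D}\,\big\rceil,\qquad w=\min\Big\{\frac1{64},\frac1{8\kappa_0}\Big\}\frac{\log M}n.
$$

Since $M\log M\le M^2\le64n/D$, we have $DMw\le1$. Give mass $w$ to each of the first $M$ points of each row, and the rest to $x_0$.

In each row, choose one of these $M$ points independently and uniformly, and give it label distribution $p^b$. All other points have label distribution $p^a$. The input distribution and class priors do not depend on these choices, and the Bayes predictor belongs to $\mathcal G$.

Changing the chosen point of one row changes the sample law by Kullback–Leibler divergence at most $2nw\kappa_0\le(\log M)/4$. By Fano's inequality, any estimator misidentifies that point with probability at least

$$
1-\frac14-\frac{\log2}{\log M}\ge\frac14.
$$

A predictor that is Bayes optimal at all $M$ points of the row identifies it. Each row therefore contributes at least $\gamma_0w/4$ to the average excess risk. Since $\log M\ge\ell(n)/2$, the total is at least $cD\ell(n)/n$. ∎
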